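# DIFFERENTIABLE SELECTION OF OPTIMAL SOLUTIONS IN PARAMETRIC ANALYTIC AND SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parametric optimization problems whose data are polynomial in the unbounded variables and analytic, or quasianalytic, in variables ranging over a compact box. The data and all their derivatives in these variables are assumed to be of class $C^k$, and nothing more is required of the dependence on the parameter. We prove, without any constraint qualification, that over an open dense set of parameters every optimal solution lies on a local $C^k$ selection of the solution map, and that the marginal function is $C^k$ there wherever it is finite. Nonlinear, semi-infinite and bilevel programs with such data are covered. For linear semi-infinite programs whose data belong to a Denjoy–Carleman class in the index variable, the conclusion holds for all problems if and only if the class is quasianalytic.

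*2020 Mathematics Subject Classification.* Primary 90C31; Secondary 90C34, 03C64, 26E10.

## 1. Introduction

A differentiable selection of the solution map allows one to differentiate a marginal function by the chain rule. Classical sensitivity analysis produces such selections under constraint qualifications and second order conditions [7]. Luc and Dien [13] showed that linear programs need neither: if the coefficients are differentiable in the parameter and the feasible sets are compact, then local differentiable selections exist on an open dense set. Luc [12] went on to obtain smooth representations of parametric polyhedra, and Fang, Huang and Yang [6] treated semiclosed polyhedra and piecewise linear programs. These results rest on polyhedral structure. For nonlinear problems, related conclusions are known when the data are in general position [11], or semialgebraic or o-minimal jointly in the variables and the parameter (see e.g. [1], [5]). Arbitrary smooth coefficients satisfy neither requirement.

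Our aim is to remove the polyhedral structure while keeping arbitrary smooth dependence on the parameter. We admit any problem described by finitely many inequalities, logical connectives and quantifiers. Its data must be polynomial in the unbounded variables and analytic in the remaining ones, which range over a box, and all derivatives in the latter variables must be of class $C^k$. Analyticity may be weakened to definability in a polynomially bounded o-minimal structure, separately for each value of the parameter.

The main result (Proposition 4.2) says that, over an open dense set, *every* optimal solution lies on a local $C^k$ selection and the marginal function is $C^k$ where finite. It also describes the exceptional parameters: the whole set where the marginal function is finite is a countable union of sets on which it agrees with a $C^k$ function. The theorem of [13] is a special case. Section 5 shows that the result fails in every nonquasianalytic Denjoy–Carleman class, already for a linear semi-infinite program in one variable.

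If the data are polynomial in all variables, there are finitely many coefficients, and one may pull back a semialgebraic stratification of the coefficient space. Analytic data have infinitely many coefficients, so we argue differently. In Section 2 we show that Łojasiewicz inequalities, being closed conditions on the parameter, make every first order property of the problem locally constant on an open dense set. In Section 3 we describe the solution set, at one fixed parameter, by nonsingular equations from a countable list. Section 4 combines the two. The material of Section 3 is essentially known: it is due to Gabrielov [9] for analytic functions and to D. J. Miller [15] for quasianalytic ones. To our knowledge the results of Sections 2 and 4 are new.

## 2. Stability of systems with quantifiers

In what follows $\Omega$ is a nonempty open subset of $\mathbb R^r$, $I=[-1,1]$, and $0\le k\le\infty$. In Sections 2–4 the words "of class $C^k$" may also be read as "differentiable".

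The *data* are finitely many functions $\theta_i:\Omega\times U_i\to\mathbb R$, where $U_i$ is an open neighborhood of $I^{n_i}$ and $n_i\ge0$. They are *admissible* if the following hold.

**(A1)** Every partial derivative $\partial_z^\alpha\theta_i(\omega,z)$, including $\alpha=0$, exists and is of class $C^k$ on $\Omega\times U_i$.

**(A2)** For each $\omega$, the restrictions of the $\theta_i(\omega,\cdot)$ to $I^{n_i}$ are definable in some polynomially bounded o-minimal expansion $\mathcal R_\omega$ of the real field.

For $k=\infty$, (A1) just says that the data are smooth. Condition (A2) holds if the $\theta_i(\omega,\cdot)$ are analytic [2], or lie in a quasianalytic Denjoy–Carleman class as defined in Section 5 [16]. No uniformity in $\omega$ is required. Functions of $\omega$ alone, real constants included, correspond to $n_i=0$.

Let $\mathcal A_n$ be the set of formal polynomials, with rational coefficients, in $z_1,\dots,z_n$ and in the symbols $(\partial^\alpha\theta_i)(\omega,z_{j_1},\dots,z_{j_{n_i}})$. Put $\mathcal A=\bigcup_n\mathcal A_n$. This set is countable, independent of $\omega$, and stable under $\partial/\partial z_j$. Its elements define functions satisfying (A1) and (A2), with the same $\mathcal R_\omega$.

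A *condition* is a formula built from inequalities $g>0$, $g\in\mathcal A$, by means of "and", "or", "not", and quantifiers over the variables $z_j$, never over $\omega$. The variables range over $\mathbb R$, and a symbol is given the value $0$ when its arguments leave $I^{n_i}$. If instead all variables, free or quantified, range over $I$, the condition is called *bounded*. A set-valued map $X$ on $\Omega$ is *generated by the data* if $X(\omega)$ is the set of points satisfying a fixed condition.

A set-valued map is *continuous* on $F\subseteq\Omega$ if its restriction to $F$ has a relatively closed graph and is lower semicontinuous. Empty values are allowed. A property holds *piecewise* if $\Omega$ is the union of countably many relatively closed sets, called *pieces*, on each of which it holds. We shall freely pass to common refinements of finitely many such coverings, and to coverings of each piece by countably many closed subsets. By Baire's theorem, the interiors of the pieces have a dense union.

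We use the following facts about a polynomially bounded o-minimal expansion of the real field.

**(O1)** Cell decomposition and dimension theory [3], [4]. In particular, $\dim(\operatorname{cl}X\setminus X)<\dim X$ for nonempty definable $X$; a definable map with finite fibers preserves dimension; and the members of a definable family of finite sets have bounded cardinality.

**(O2)** If $u:T\times(0,1)\to[0,\infty)$ is definable, there is an integer $\nu\ge1$ such that, for each $a\in T$, either $u(a,\rho)=0$ for all small $\rho$, or $u(a,\rho)\ge\rho^\nu$ for all small $\rho$. How small may depend on $a$ [14, Proposition 5.2].

**(O3)** If $u,v$ are continuous definable functions on a compact set and $v^{-1}(0)\subseteq u^{-1}(0)$, then $|u|^\nu\le C|v|$ for some $\nu$ and $C$ (the Łojasiewicz inequality [4]).

Fort's theorem [8] gives continuity of a semicontinuous compact-valued map on a residual set. In our setting one has more.

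**Proposition 2.1.** *If $X$ is generated by admissible data, then $\omega\mapsto\operatorname{cl}X(\omega)$ is piecewise continuous, and hence continuous on an open dense set. In particular, the parameters at which a given condition without free variables is true form a countable union of relatively closed subsets of $\Omega$.*

We prepare the proof with four lemmas. Let $\tau(u)=u/(1-u^2)$. This is an analytic diffeomorphism of $(-1,1)$ onto $\mathbb R$, and we apply it to vectors coordinatewise.

**Lemma 2.1.** *If $X(\omega)\subseteq\mathbb R^s$ is generated by the data, then $\tau^{-1}(X(\omega))\subseteq I^s$ is defined by a bounded condition independent of $\omega$.*

*Proof.* Replace each variable by $\tau(u_j)$, where $u_j\in I$ and $1-u_j^2>0$. In each inequality, distinguish cases according to which of the $\tau(u_j)$ lie in $I$; these cases are described by polynomial inequalities. If $\tau(u_j)\in I$, introduce a quantified variable $v_j\in I$ with $(1-u_j^2)v_j=u_j$ and use it as the argument of the symbols. Replace by $0$ every symbol with an argument outside $I$. Finally clear the positive denominators. □

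By a *family* we mean a map $\omega\mapsto X(\omega)\subseteq I^n$ such that $X(\omega)$ is definable in $\mathcal R_\omega$. Operations on families are performed for each $\omega$ separately. Let $\mathcal K$ be the class of compact-valued, piecewise continuous families. Put
$$d_X(\omega,z)=\min\{1,\operatorname{dist}(z,X(\omega))\},$$
where the distance to the empty set is $+\infty$. The function $d_X$ is lower semicontinuous on $F\times I^n$ if $X$ has closed graph over $F$, and it is continuous if $X$ is continuous on $F$.

**Lemma 2.2.** *Let $h:\Omega\times I^n\to\mathbb R$ be continuous on $F\times I^n$ for each piece $F$ of some covering, and let each $h(\omega,\cdot)$ be definable in $\mathcal R_\omega$. Then $Z(\omega)=\{z:h(\omega,z)=0\}$ belongs to $\mathcal K$. Consequently, $\mathcal K$ is stable under finite unions, intersections, products and coordinate projections.*

*Proof.* Fix a piece $F$. Over it $Z$ has closed graph, so the sets
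$$F_\nu=\{\omega\in F:\ d_Z(\omega,z)^\nu\le\nu|h(\omega,z)|\ \text{ for all }z\in I^n\},\qquad\nu=1,2,\dots,$$
are closed. They cover $F$, by (O3) and the bound $d_Z\le1$. If $z\in Z(\omega_0)$ and $\omega\to\omega_0$ in $F_\nu$, then $h(\omega,z)\to0$, whence $d_Z(\omega,z)\to0$. Thus $Z$ is continuous on $F_\nu$.

For the last assertion, apply this to $d_Xd_Y$, $d_X+d_Y$, $d_X(\omega,z)+d_Y(\omega,y)$ and $\min_y d_X(\omega,z,y)$. □

**Lemma 2.3.** *If $X,Y\in\mathcal K$, then $\operatorname{cl}(X\setminus Y)\in\mathcal K$.*

*Proof.* Work on a piece $F$ where $X$ and $Y$ are continuous, and put $D=X\setminus Y$. Since $D$ is the part of $X$ where $d_Y>0$, both $D$ and $\operatorname{cl}D$ are lower semicontinuous on $F$.

Let $F_\nu$ consist of those $\omega\in F$ such that, for all $z\in D(\omega)$ and all $\rho\in(0,1/\nu]$, there is $z'$ with
$$z'\in X(\omega),\qquad |z'-z|\le\rho,\qquad d_Y(\omega,z')\ge\rho^\nu.\tag{1}$$
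These sets cover $F$. Indeed, if $D(\omega)\neq\emptyset$, the definable function
$$u(\rho)=\inf_{z\in D(\omega)}\max\{d_Y(\omega,z'):z'\in X(\omega),\ |z'-z|\le\rho\}$$
is positive, because $D(\omega)$ contains a finite $\rho$-net of itself. So (O2) applies.

Now let $\omega_j\in F_\nu$ converge to $\omega_0\in F$, and let $z_j\in D(\omega_j)$ converge to $z$. Passing to the limit in (1) along a subsequence, we see that (1) is solvable at $(\omega_0,z)$ for every $\rho\le1/\nu$. Every $z\in D(\omega_0)$ is such a limit, by lower semicontinuity, so $F_\nu$ is closed. Moreover, a solution $z'$ of (1) lies in $D(\omega_0)$, so every such limit $z$ lies in $\operatorname{cl}D(\omega_0)$. Hence $\operatorname{cl}D$ has closed graph over $F_\nu$. □

Let $\mathcal B$ be the class of finite unions of families $X\setminus Y$ with $X,Y\in\mathcal K$. By Lemma 2.2 it is stable under Boolean operations. In the next proof we enclose a frontier in a closed set of smaller dimension, a device familiar from Wilkie's theorem of the complement [17].

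**Lemma 2.4.** *The class $\mathcal B$ is stable under the projection $\pi:I^{n+1}\to I^n$.*

*Proof.* It suffices to treat $A=\pi(X\setminus Y)$ with $X,Y\in\mathcal K$. The family $C=\operatorname{cl}A=\pi(\operatorname{cl}(X\setminus Y))$ lies in $\mathcal K$. So does
$$G(\omega)=\{(z,\delta)\in I^n\times[0,1]:\ (z,y)\in X(\omega)\text{ and }d_Y(\omega,z,y)\ge\delta\text{ for some }y\},$$
since it is a projection of the zero set of $d_X+\max(\delta-d_Y,0)+\max(-\delta,0)$. By Lemmas 2.2 and 2.3, the family
$$B=\{z:\ (z,0)\in\operatorname{cl}((C\times[0,1])\setminus G)\}$$
also lies in $\mathcal K$. If $z\notin A$, then $(z,\delta)\notin G$ for all $\delta>0$. Therefore $C\setminus A\subseteq B\subseteq C$.

Fix $\omega$ with $A(\omega)\ne\emptyset$, omit it from the notation, and put $p=\dim A$. We claim that $\dim B<p$. The function $e(z)=\max\{d_Y(z,y):(z,y)\in X\}$ is definable and positive on $A$. Partition $C$ into finitely many cells so that $A$ is a union of cells, on each of which $e$ is continuous. The cells outside $A$ have dimension less than $p$.

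Let $L$ be the union of the closures of the cells of dimension less than $p$ and the frontiers of the cells of dimension $p$. Then $\dim L<p$. Near a point $z\in C\setminus L$, the set $C$ coincides with a single cell contained in $A$. Hence $e\ge\delta_0>0$ on $C$ near $z$, and so $z\notin B$. This proves the claim.

We now have
$$A=(C\setminus B)\ \cup\ \pi\big((X\cap\pi^{-1}B)\setminus Y\big).$$
The second term has the same form as $A$. At every $\omega$ it is empty or has smaller dimension than $A(\omega)$. After $n+1$ repetitions the remainder is empty for all $\omega$. □

*Proof of Proposition 2.1.* For $g\in\mathcal A_n$, the set $\{g>0\}$ is the complement in $I^n$ of the zero set of $\max(g,0)$, so it belongs to $\mathcal B$. By Lemma 2.4 and induction on formulas, every family defined by a bounded condition belongs to $\mathcal B$. Its closure belongs to $\mathcal K$ by Lemma 2.3.

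This applies to $Y=\tau^{-1}(X)$ by Lemma 2.1. Since $\operatorname{cl}X=\tau(\operatorname{cl}Y\cap(-1,1)^s)$, the map $\operatorname{cl}X$ is continuous wherever $\operatorname{cl}Y$ is. The last assertion is the case $s=0$, where a closed graph means that the truth set is closed in each piece. □

## 3. Nonsingular equations at a fixed parameter

In this section $\omega$ is fixed and omitted. A *basic set* is a set
$$\{z\in I^n:\ f(z)=0,\ g_1(z)>0,\dots,g_l(z)>0\},\qquad f,g_j\in\mathcal A_n,\quad l\ge1.$$
Several equations can be combined into one by summing squares. Finite unions of basic sets are called *semi-$\mathcal A$*; they are stable under Boolean operations. Their coordinate projections are called *sub-$\mathcal A$*; these are stable under finite unions, intersections, products and projections. For $X\subseteq I^p\times I^n$ we write $X_x=\{z:(x,z)\in X\}$.

A *leaf of dimension $d$* over $I^p$ is a basic set $N\subseteq I^p\times I^n$, together with a tuple $h$ of $n-d$ elements of $\mathcal A_{p+n}$ and a set $J$ of $n-d$ indices, such that:

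**(L1)** $h=0$ and $\Delta:=\det(\partial h/\partial z_J)\ne0$ on $N$;

**(L2)** each $N_x$ is open in $\{z\in I^n:h(x,z)=0\}$;

**(L3)** for each $j$, either $|z_j|<1$ on $N$, or one of the polynomials $z_j-1$, $z_j+1$ is a component of $h$.

By (L3), the zeros of $h(x,\cdot)$ near a point of $N_x$ lie in $I^n$. Thus a nonempty $N_x$ is a smooth $d$-dimensional manifold without boundary, with local coordinates $z_j$, $j\notin J$. For $j\notin J$ put
$$D_jf=\det\frac{\partial(h,f)}{\partial(z_J,z_j)}.$$
These operators preserve $\mathcal A_{p+n}$. On $N_x$ the operator $D_j$ is $\Delta$ times differentiation in the local coordinate $z_j$. For a word $w$ of length $|w|$ in these indices, $D^w$ denotes the corresponding composition.

**Proposition 3.1.** *Every subset of $I^s$ defined by a bounded condition is a finite union of coordinate projections of leaves over $I^0$.*

It matters that no real constants are introduced, so that only countably many descriptions can occur. We include a proof in order to have exactly this form under (A2). Its steps (stratification by derivatives, closure by Taylor polynomials, fiber cutting) follow Gabrielov [9]; compare [15, Theorems 0.2 and 0.3].

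**Lemma 3.1.** *For a leaf $N$ and $f\in\mathcal A_{p+n}$ there is $q$ with the following property. If $(x,z)\in N$ and $D^wf(x,z)=0$ for all $|w|\le q$, then $f(x,\cdot)$ vanishes on the connected component of $N_x$ containing $z$.*

*Proof.* Let $q$ be the exponent given by (O2) for
$$u((x,z),\rho)=\sup\{|f(x,z')|:z'\in N_x,\ |z'-z|\le\rho\}.$$
Since $\Delta\neq0$, the hypothesis says that all derivatives of $f(x,\cdot)|_{N_x}$ of order at most $q$ vanish at $z$. Hence $u=O(\rho^{q+1})$, and so $u=0$ for small $\rho$. The subset of $N_x$ on which all $D^wf$, $|w|\le q$, vanish is therefore open as well as closed. □

**Lemma 3.2.** *Every semi-$\mathcal A$ subset of $I^p\times I^n$ is a finite union of leaves over $I^p$.*

*Proof.* The products of $I^p$ with the relatively open faces of $I^n$ are leaves that cover $I^p\times I^n$. The intersection of a leaf with $\{g>0\}$ is a leaf. It remains to show that $N\cap\{f=0\}$ is a finite union of leaves when $N$ is a leaf. We use induction on its dimension $d$.

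By Lemma 3.1, the set $N\cap\{D^wf=0,\ |w|\le q\}$ is a leaf with the same $h$ and $J$. If $d=0$, it is all of $N\cap\{f=0\}$. In general, any other point of $N\cap\{f=0\}$ belongs to one of the sets
$$N'=N\cap\{D^wf=0,\ (D_jD^wf)^2>0\},\qquad |w|<q,\quad j\notin J,$$
as one sees by taking a shortest word with nonzero derivative. Each $N'$ is a leaf of dimension $d-1$, with equations $(h,D^wf)$ and index set $J\cup\{j\}$. The induction hypothesis applies to $N'\cap\{f=0\}$. □

**Lemma 3.3.** *If $X\subseteq I^p\times I^n$ is semi-$\mathcal A$, so is $\{(x,z):z\in\operatorname{cl}X_x\}$.*

*Proof.* We may take $X=\{f=0,\ g_1>0,\dots,g_l>0\}$. Put $Z=\{f=0\}$ and $g=\min_jg_j$. Let $\kappa$ and $\nu$ be exponents given by (O2) for the respective functions
$$u_1((x,z),\rho)=\max\big(\{0\}\cup\{g(x,z'):z'\in Z_x,\ |z'-z|\le\rho\}\big),$$
$$u_2(x,\rho)=\min\big(\{1\}\cup\{|f(x,z')|:z'\in I^n,\ \operatorname{dist}(z',Z_x)\ge\rho\}\big).$$
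The function $u_2$ is positive by compactness. Hence, for fixed $x$ and small $\rho$,
$$|f(x,z')|<\rho^\nu\ \Longrightarrow\ \operatorname{dist}(z',Z_x)<\rho.\tag{2}$$

Put $q=\nu(\kappa+2)+1$. Let $Tf$ and $Tg_j$ be the Taylor polynomials of degree $q$ of $f(x,\cdot)$ and $g_j(x,\cdot)$ at $z$. We claim that $z\in\operatorname{cl}X_x$ if and only if, for all small $\rho>0$, there is $z'\in I^n$ with
$$|z'-z|\le\rho,\qquad |Tf(z')|\le\rho^q,\qquad Tg_j(z')\ge\rho^{\kappa+1}\quad(1\le j\le l).\tag{3}$$

If $z\in\operatorname{cl}X_x$, then $u_1>0$, so $u_1\ge\rho^\kappa$ for small $\rho$. A point realizing $u_1$ satisfies (3), because the Taylor remainders are $O(\rho^{q+1})$.

Conversely, (3) gives $|f(x,z')|\le2\rho^q<(\rho^{\kappa+2})^\nu$ for small $\rho$. By (2) there is $z''\in Z_x$ with $|z''-z'|<\rho^{\kappa+2}$. Then $g_j(x,z'')\ge\rho^{\kappa+1}-O(\rho^{\kappa+2})>0$. Thus $z''\in X_x$ and $|z''-z|\le2\rho$, which proves the claim.

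By the Tarski–Seidenberg theorem, the criterion in the claim is equivalent to a Boolean combination of polynomial inequalities, with rational coefficients, in $z$ and the Taylor coefficients. The latter are elements of $\mathcal A_{p+n}$. □

**Lemma 3.4.** *Every semi-$\mathcal A$ set $X\subseteq I^p\times I^n$ contains a semi-$\mathcal A$ set with finite fibers over $I^p$ and with the same projection to $I^p$.*

*Proof.* By Lemma 3.2 and induction on the dimension of the fibers, it suffices to prove the following. A leaf $N=\{f=0,\ g_1>0,\dots,g_l>0\}$ of dimension $d\ge1$ contains a semi-$\mathcal A$ set $N'$ with the same projection and with $\dim N'_x<d$ for all $x$.

The function $\psi=g_1\cdots g_l$ is positive on $N_x$ and vanishes on $\operatorname{cl}N_x\setminus N_x$. So it attains a maximum on each nonempty $N_x$. Consequently $N'=N\cap\{D_j\psi=0,\ j\notin J\}$ has the same projection as $N$.

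Suppose that $\dim N'_x=d$. Then $N'_x$ has interior points in $N_x$. By Lemma 3.1, applied to the $D_j\psi$, the function $\psi$ is a positive constant on some component $\Gamma$ of $N_x$. It follows that $\operatorname{cl}\Gamma\subseteq N_x$, so $\Gamma$ is compact. But the coordinates $z_j$, $j\notin J$, map $\Gamma$ onto an open subset of $\mathbb R^d$. This is impossible for $d\ge1$. □

**Lemma 3.5.** *If $Y\subseteq I^p\times I$ is sub-$\mathcal A$, there is a sub-$\mathcal A$ set $B\subseteq I^p\times I$ such that each $B_x$ is finite and contains $\pm1$ and the boundary of $Y_x$.*

*Proof.* Write $Y$ as the image of a semi-$\mathcal A$ set $X\subseteq I^p\times I^n$ under $(x,z)\mapsto(x,z_1)$. By Lemma 3.4 we may assume that this map has finite fibers on $X$. Then $\dim X_x\le1$, so $X$ is a finite union of leaves $N$ of dimension $0$ or $1$.

In dimension $0$ put $E_N=N$. In dimension $1$ there is a single operator $D$, and we put
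$$E_N=(N\cap\{Dz_1=0\})\cup\{(x,z):z\in\operatorname{cl}N_x\setminus N_x\}.$$
This set is semi-$\mathcal A$ by Lemma 3.3. Its fibers are finite by (O1): if the first part had an infinite fiber, that fiber would contain an arc on which $z_1$ is constant.

A boundary point of the projection of $N_x$ is the first coordinate of some $z\in\operatorname{cl}N_x$. This $z$ belongs to $(E_N)_x$, since otherwise the projection would be open at $z$. The boundary of a finite union lies in the union of the boundaries. So we may take for $B$ the union of $I^p\times\{-1,1\}$ and the projections of the sets $E_N$. □

*Proof of Proposition 3.1.* By Lemma 3.2 and induction on formulas, it suffices to show that the complement of a sub-$\mathcal A$ subset of $I^p$ is sub-$\mathcal A$. This is trivial for $p=0$. Assume it for $p$, let $Y\subseteq I^p\times I$ be sub-$\mathcal A$, and take $B$ from Lemma 3.5.

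The cardinalities $|B_x|$ are bounded. Each set $\{x:|B_x|\ge j\}$ is sub-$\mathcal A$, and by the induction hypothesis so is $\{x:|B_x|=j\}$. When $|B_x|=j$, the points $t_1<\dots<t_j$ of $B_x$ and the open intervals between them divide $I$ into $2j-1$ parts. Each part is contained in $Y_x$ or disjoint from it.

Let $K_{j,i}$ be the set of $(x,t)$ such that $|B_x|=j$ and $t$ lies in the $i$th part. Quantifying existentially over $t_1<\dots<t_j$ in $B_x$ shows that $K_{j,i}$ is sub-$\mathcal A$. Let $P_{j,i}$ be the projection of $K_{j,i}\cap Y$ to $I^p$. Then
$$I^{p+1}\setminus Y=\bigcup_{j,i}K_{j,i}\cap\big((I^p\setminus P_{j,i})\times I\big),$$
which is sub-$\mathcal A$ by the induction hypothesis. □

## 4. Differentiability of the solution map and the marginal function

We now let $\omega$ vary again. The data are admissible throughout this section.

**Lemma 4.1.** *Let $Y(\omega)\subseteq I^s$ be defined by a bounded condition. There is a countable covering of $\Omega$ by relatively closed sets $F$ with the following property. For each $F$, one finite list of elements of $\mathcal A$, index sets $J_i$ and coordinate projections $\pi_i$ defines, for all $\omega\in F$, leaves $N_i(\omega)$ over $I^0$ such that*
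$$Y(\omega)=\bigcup_i\pi_i(N_i(\omega)).\tag{4}$$

*Proof.* There are countably many finite lists of this kind. By Proposition 3.1, each $\omega$ has a list for which (L1)–(L3) and (4) hold.

For a fixed list, the validity of (L1)–(L3) and (4) is a bounded condition without free variables. For instance, (L2) reads: for every $z\in N_i$ there is $\rho\in(0,1]$ such that every $z'$ in the cube with $h^i(z')=0$ and $|z'-z|^2<\rho^2$ belongs to $N_i$. By Proposition 2.1, the parameters at which the list is valid form a countable union of relatively closed sets. Collect these sets over all lists. □

**Proposition 4.1.** *Let $X(\omega)\subseteq\mathbb R^s$ be generated by admissible data. Then $\Omega$ is the union of countably many relatively closed sets $F$ with the following properties.*

(a) *The map $\operatorname{cl}X$ is continuous on $F$, and $X$ is either empty at all points of $F$ or nonempty at all points of $F$.*

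(b) *For every $\omega_0\in F$ and every $x_0\in X(\omega_0)$ there are an open neighborhood $W\subseteq\Omega$ of $\omega_0$ and a map $\sigma:W\to\mathbb R^s$ of class $C^k$ such that*
$$\sigma(\omega_0)=x_0,\qquad\sigma(\omega)\in X(\omega)\quad\text{for all }\omega\in W\cap F.$$

*Proof.* Apply Lemma 4.1 to $Y=\tau^{-1}(X)$. Let $h^i$ be the tuple of equations of the leaf $N_i$, and put
$$R_i(\omega)=\operatorname{cl}\big(\{z\text{ in the cube}:h^i(\omega,z)=0\}\setminus N_i(\omega)\big).$$
Proposition 2.1 lets us refine the covering so that the $R_i$ and $\operatorname{cl}X$ are continuous on each piece, and so that the truth value of "$X(\omega)\ne\emptyset$" is constant on each piece. This gives (a).

Let $\omega_0\in F$ and $x_0\in X(\omega_0)$. By (4), $x_0=\tau(\pi_i(z_0))$ for some $i$ and some $z_0\in N_i(\omega_0)$. By (L2), $z_0\notin R_i(\omega_0)$. Since $R_i$ has closed graph over $F$, the implication
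$$h^i(\omega,z)=0\ \Longrightarrow\ z\in N_i(\omega)\tag{5}$$
holds for all $\omega\in F$ near $\omega_0$ and all $z$ in the cube near $z_0$.

Keep the coordinates $z_j$, $j\notin J_i$, equal to those of $z_0$. By (A1), (L1) and the implicit function theorem, the system $h^i(\omega,z)=0$ has a solution $z(\omega)$ of class $C^k$ near $\omega_0$, with $z(\omega_0)=z_0$. This includes the cases $k=0$ and "differentiable": continuity of $h^i$ and $\partial h^i/\partial z$ gives a continuous solution, which is differentiable if $h^i$ is.

By (L3), each coordinate of $z(\omega)$ is either constantly $\pm1$ or stays in $(-1,1)$ near $\omega_0$. So $z(\omega)$ lies in the cube. Now (5) and (4) give $\pi_i(z(\omega))\in Y(\omega)$ for $\omega\in F$ near $\omega_0$. Since $\pi_i(z_0)\in(-1,1)^s$, the map $\sigma(\omega)=\tau(\pi_i(z(\omega)))$ is defined near $\omega_0$ and has the required properties. □

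Consider now a feasible set $M(\omega)\subseteq\mathbb R^s$ and an objective $\varphi(\omega,\cdot):M(\omega)\to\mathbb R$. The marginal function and the solution map are
$$m(\omega)=\inf_{x\in M(\omega)}\varphi(\omega,x),\qquad S(\omega)=\{x\in M(\omega):\varphi(\omega,x)=m(\omega)\}.$$

**Proposition 4.2.** *Suppose that $M(\omega)$ and the graph of $\varphi(\omega,\cdot)$ are generated by admissible data. Then there is an open dense set $\Omega_0\subseteq\Omega$ such that:*

(a) *for every $\omega_0\in\Omega_0$ and every $x_0\in S(\omega_0)$, the map $S$ has a selection $\sigma$ of class $C^k$ on a neighborhood of $\omega_0$, with $\sigma(\omega_0)=x_0$;*

(b) *on each connected component of $\Omega_0$, the function $m$ is identically $+\infty$, identically $-\infty$, or finite and of class $C^k$;*

(c) *the maps $\operatorname{cl}M$ and $\operatorname{cl}S$ are continuous on $\Omega_0$.*

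*Moreover, the set of all $\omega\in\Omega$ where $m$ is finite is a countable union of Borel sets, on each of which $m$ is the restriction of a $C^k$ function defined on an open set. If $k\ge1$, then $m$ is approximately differentiable at almost every point where it is finite.*

*Proof.* Optimality is expressed by a condition, so $S$ is generated by the data. So is the map $V$ with $V(\omega)=\{m(\omega)\}$ when $m(\omega)$ is finite and $V(\omega)=\emptyset$ otherwise. Indeed, $y\in V(\omega)$ means that all feasible values are at least $y$, and that for every $\varepsilon>0$ some feasible value is less than $y+\varepsilon$.

Apply Proposition 4.1 to $M$, $S$ and $V$, and take a common refinement of the coverings. Let $\Omega_0$ be the union of the interiors of the pieces. It is dense by Baire's theorem, and (a) and (c) follow at once.

On each piece one of three cases holds throughout: $M$ is empty; $M$ is nonempty and $V$ is empty; or $V$ is nonempty. These correspond to $m=+\infty$, $m=-\infty$ and $m$ finite. A selection of $V$ is $m$ itself, so (b) follows.

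Finally, each piece $F$ on which $m$ is finite is covered by countably many of the sets $W\cap F$ provided by Proposition 4.1(b) for $V$. This gives the asserted decomposition. Almost every point of $W\cap F$ is a Lebesgue density point of that set, and for $k\ge1$ the function $m$ is approximately differentiable at such a point. □

**Remark 4.1.** Proposition 4.2 applies to the following problems, with no convexity, constraint qualification or second order assumption.

1. Linear programs with $C^k$ coefficients and possibly unbounded feasible sets. Here all $n_i=0$. The case $k=0$ contains [13, Proposition 2.1], and the differentiable case contains [13, Proposition 3.2].
2. Nonlinear programs with finitely many equality and inequality constraints and $x\in I^s$, whose objective and constraints satisfy (A1) and are analytic in $x$.
3. Linear semi-infinite programs
$$\min\{\langle c(\omega),x\rangle:\ x\in\mathbb R^s,\ \langle a(\omega,t),x\rangle+\alpha(\omega,t)\le0\ \text{ for all }t\in I^p\},\tag{6}$$
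whose data satisfy (A1) and are analytic in $t$.
4. Semidefinite, minimax and bilevel programs formed from admissible data. Positive semidefiniteness and lower level optimality are both expressed by conditions.

## 5. Sharpness of the hypotheses

Let $\mu_j=j!\,L_j$, where $(L_j)$ is a nondecreasing, logarithmically convex sequence with $L_0=1$. A smooth function belongs to the Denjoy–Carleman class $C\{\mu\}$ if $|\partial^\alpha f|\le A^{|\alpha|+1}\mu_{|\alpha|}$ on a neighborhood of the cube, for some $A$ and all $\alpha$. The class is quasianalytic exactly when $\sum_j\mu_j/\mu_{j+1}=\infty$. In that case the restrictions of its members to cubes are definable in a polynomially bounded o-minimal structure [16].

The counterexample below is a maximum of a smooth family. The representation of convex functions by such maxima was studied by Yomdin [18].

**Proposition 5.1.** *Consider all problems (6) with $C^\infty$ data such that, for every $\omega$, the set $S(\omega)$ is nonempty and $\alpha(\omega,\cdot)$ and the components of $a(\omega,\cdot)$ belong to $C\{\mu\}$. The following are equivalent.*

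(i) *The class $C\{\mu\}$ is quasianalytic.*

(ii) *Every such problem has local $C^\infty$ selections of $S$ near all points of an open dense set.*

(iii) *Every such problem has a marginal function that is differentiable on some nonempty open set.*

*Proof.* Proposition 4.2 shows that (i) implies (ii). The formula $m=\langle c,\sigma\rangle$ shows that (ii) implies (iii). Assume now that $\sum_j\mu_j/\mu_{j+1}<\infty$. We construct a problem violating (iii).

We use [10, Theorem 1.3.5]. If $b_0\ge b_1\ge\dots>0$ and $b=\sum_jb_j<\infty$, the infinite convolution of the normalized indicator functions of the intervals $[0,b_j]$ is a smooth function $u\ge0$. It is supported in $[0,b]$ and satisfies $\int u=1$ and $|u^{(j)}|\le2^j/(b_0\cdots b_j)$.

Take $b_j=\min(\delta,\mu_j/\mu_{j+1})$. Then $b\to0$ as $\delta\to0$. For fixed $\delta$, all but finitely many $b_j$ equal $\mu_j/\mu_{j+1}$, so $b_0\cdots b_j\ge\gamma/\mu_{j+1}$ for some $\gamma>0$. Integrating a translate of $u$, we obtain for any nondegenerate compact interval a smooth nondecreasing function $\chi$, equal to $0$ on its left and to $1$ on its right, with $|\chi^{(j)}|\le C2^j\mu_j$ for all $j$.

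Let $\Omega=(0,1)$, and let $q_1,q_2,\dots$ enumerate its rational points without repetition. Choose inductively disjoint nondegenerate compact intervals $T_n\subset(-1,1)$ that are ordered in the same way as the $q_n$. Let $\chi_n$ and $C_n\ge1$ correspond to $T_n$, and put $\varepsilon_n=2^{-n}/C_n$. Then
$$\alpha(\omega,t)=\sum_n\varepsilon_n(\omega-q_n)\chi_n(t)$$
is smooth and affine in $\omega$, and $|\partial_t^j\alpha|\le2^j\mu_j$.

Consider the problem of minimizing $x\in\mathbb R$ subject to $\alpha(\omega,t)\le x$ for all $t\in I$. At the point $t=\sup\bigcup\{T_n:q_n<\omega\}$ we have $\chi_n(t)=1$ if $q_n<\omega$, and $\chi_n(t)=0$ otherwise. This point maximizes every term of the series. Hence
$$S(\omega)=\{m(\omega)\},\qquad m(\omega)=\sum_n\varepsilon_n\max(\omega-q_n,0).$$
The one-sided derivatives of $m$ at $q_n$ differ by $\varepsilon_n$. So $m$ is differentiable on no interval. □

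**Example 5.1.** The analytic variables cannot be allowed to be unbounded. Minimize $y$ subject to
$$0\le y\le1,\qquad x\ge1,\qquad(1-y)(\sin^2\pi x+\sin^2\pi\omega x)=0.$$
The data are jointly analytic and the minimum is always attained. Yet $m(\omega)=0$ for rational $\omega$ and $m(\omega)=1$ for irrational $\omega$.

**Example 5.2.** In Proposition 4.2 the set $\Omega_0$ cannot in general be taken of full measure, and approximate differentiability cannot be replaced by differentiability. Let $K\subset\mathbb R$ be closed, nowhere dense and of positive measure, and let $a$ be a $C^\infty$ function with zero set $K$. The linear program
$$\min\{x:\ a(\omega)x=0,\ -1\le x\le1\}$$
has value $-1$ on $K$ and $0$ elsewhere. Its marginal function is discontinuous at every point of $K$.

## References

1. A. Daniilidis and C. H. J. Pang, *Continuity and differentiability of set-valued maps revisited in the light of tame geometry*, J. London Math. Soc. **83** (2011), 637–658.
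2. L. van den Dries, *A generalization of the Tarski–Seidenberg theorem, and some nondefinability results*, Bull. Amer. Math. Soc. **15** (1986), 189–193.
3. L. van den Dries, *Tame topology and o-minimal structures*, Cambridge Univ. Press, Cambridge, 1998.
4. L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. **84** (1996), 497–540.
5. D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim. **26** (2016), 513–534.
6. Y. P. Fang, N. J. Huang, and X. Q. Yang, *Local smooth representations of parametric semiclosed polyhedra with applications to sensitivity in piecewise linear programs*, J. Optim. Theory Appl. **155** (2012), 810–839.
7. A. V. Fiacco, *Introduction to sensitivity and stability analysis in nonlinear programming*, Academic Press, New York, 1983.
8. M. K. Fort, Jr., *Points of continuity of semi-continuous functions*, Publ. Math. Debrecen **2** (1951), 100–102.
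9. A. Gabrielov, *Complements of subanalytic sets and existential formulas for analytic functions*, Invent. Math. **125** (1996), 1–12.
10. L. Hörmander, *The analysis of linear partial differential operators I*, Springer-Verlag, Berlin, 1983.
11. H. Th. Jongen, P. Jonker, and F. Twilt, *Critical sets in parametric optimization*, Math. Programming **34** (1986), 333–353.
12. D. T. Luc, *Smooth representation of a parametric polyhedral convex set with application to sensitivity in optimization*, Proc. Amer. Math. Soc. **125** (1997), 555–567.
13. D. T. Luc and P. H. Dien, *Differentiable selection of optimal solutions in parametric linear programming*, Proc. Amer. Math. Soc. **125** (1997), 883–892.
14. C. Miller, *Expansions of the real field with power functions*, Ann. Pure Appl. Logic **68** (1994), 79–94.
15. D. J. Miller, *Characterizing decidability in a quasianalytic setting*, arXiv:1008.2789, 2010.
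16. J.-P. Rolin, P. Speissegger, and A. J. Wilkie, *Quasianalytic Denjoy–Carleman classes and o-minimality*, J. Amer. Math. Soc. **16** (2003), 751–777.
17. A. J. Wilkie, *A theorem of the complement and some new o-minimal structures*, Selecta Math. (N.S.) **5** (1999), 397–421.
18. Y. Yomdin, *On functions representable as a supremum of a family of smooth functions*, SIAM J. Math. Anal. **14** (1983), 239–246.
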